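# Sharp Gradient Dominance for State Feedback with Quadratic Input Cost: Convex Lifts and Dynamic Controllers

Claude

*Autonomous unpublished manuscript*

## Abstract

Many nonconvex state feedback problems become convex after the substitution $K=LG^{-1}$. Sun and Fazel [1] showed that the optimality gap is then bounded by the gradient norm. If the new cost is strongly convex, it is bounded by the squared gradient norm, which is the Polyak–Łojasiewicz (PL) inequality. Their theorem is finite dimensional. We address both restrictions.

For $G\succ0$ and an attained minimum, we prove the PL inequality whenever the new cost is the input energy $\mathbf{Tr}(RLG^{-1}L^\top)$, $R\succ0$, plus an arbitrary convex function. That function may be nonsmooth and may encode constraints. For lower semicontinuous costs, this structure is also necessary for the inequality to persist, with the same weight $R$, under convex perturbations.

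We then consider discrete time LQR, with positive definite weights and noise covariance, over stable dynamic controllers of $\mathcal H_\infty$ norm at most $M$. For every stabilizable plant with $B\ne0$, the best PL constant for the $\mathcal H_2$ gradient on a sublevel set has order exactly $1/(M^2\log M)$. In this setting, that answers the question in [1] about gradient dominance over transfer functions.

## 1 Introduction

In the linear quadratic regulator (LQR) problem, the system $\dot x=Ax+Bu$ is driven by a feedback $u=Kx$, and the gain is chosen to minimize

$$J(K)=\mathbf E\int_0^\infty\big(x^\top Qx+u^\top Ru\big)\,dt,\qquad \mathbf E\,x(0)x(0)^\top=\Sigma .$$

Although $J$ is nonconvex, policy gradient methods find its minimum [2, 3]. The reason is gradient dominance. For a cost $\mathcal L$ with optimality gap $\delta(K)=\mathcal L(K)-\inf\mathcal L$, this property comes in two strengths:

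$$\text{weak: }\ \|\nabla\mathcal L(K)\|_F\gtrsim\delta(K),\qquad\qquad \text{PL: }\ \|\nabla\mathcal L(K)\|_F^2\gtrsim\delta(K).$$

The weak form leads to sublinear rates and the PL form to linear rates.

Sun and Fazel [1] derived gradient dominance from the classical convexification by linear matrix inequalities (LMIs) [4]. Their main theorem gives the weak form when the convexified cost is convex, and the PL form when it is strongly convex. A semidefinite program has a linear objective, so even for LQR they obtain only the weak form. They ask whether gradient dominance holds over transfer functions [1, App. D], and which nonconvex costs can be convexified [1, App. E].

Later frameworks cover nonsmooth costs and output feedback [5, 6]. They have been used to show that stationary points of mixed $\mathcal H_2/\mathcal H_\infty$ design are optimal [7], and to obtain sublinear rates in $\mathcal H_\infty$ control [8, 9]. General results on hidden convexity give linear rates when the hidden problem is strongly convex [10, 11], and sublinear rates under hidden convex constraints [12].

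The PL form is well understood for LQR itself. It follows from a cost difference identity [2], from strong convexity on sublevel sets once the Lyapunov equation is eliminated [3], or from convex lifting [13]. The identity is used for gain scheduling in [14]. In continuous time, the global form of the inequality saturates at large cost [15, 16]. For history dependent policies, gradient dominance is known when the memory is fixed [17, 18].

**Contributions:** We improve the main theorem of [1] as follows.

1. For $G\succ0$, Theorem 1 replaces strong convexity by convexity of the cost minus the input energy. The convex problem need not satisfy a PL inequality or have quadratic growth, so the result does not come from transferring either property to the gain.
2. Theorem 2 shows that, for lower semicontinuous costs, this hypothesis is equivalent to the inequality holding under all convex perturbations. In that sense neither the hypothesis nor the constant can be improved.
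3. Theorem 3 determines the order of the PL constant for discrete time LQR over stable transfer functions, with $Q,R,\Sigma\succ0$. On a sublevel set the inequality holds under any $\mathcal H_\infty$ bound on the controller, and fails without one.

Appendix E also gives a necessary and sufficient first order condition for a differentiable cost to have a convexification with $G\succ0$.

Sec. 2 recalls the convexification and Sec. 3 states the results. Sec. 4 applies them to constrained and robust designs, and Sec. 5 explains the ideas. Full proofs are in the appendices.

## 2 Review of the convexification method

We write $\|\cdot\|$ for the spectral norm, $r=\lambda_{\min}(R)$, $\sigma=\lambda_{\min}(\Sigma)$ and $A_K=A+BK$. Let $Q,R,\Sigma\succ0$. The LQR cost of $K$ is the least value of $\mathbf{Tr}((Q+K^\top RK)G)$ over $G\succ0$ satisfying

$$A_KG+GA_K^\top+\Sigma\preceq0\ \ \text{(continuous time)},\qquad A_KGA_K^\top+\Sigma\preceq G\ \ \text{(discrete time)}.\tag{1}$$

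With $L=KG$, both constraints are LMIs in $(L,G)$. The objective becomes $\mathbf{Tr}(QG)+\mathbf{Tr}(RZ)$, with a slack variable $Z\succeq LG^{-1}L^\top$. This is the form used in [1].

We eliminate the slack variable instead. The objective is then $\mathbf{Tr}(QG)+h_R(L,G)$, where

$$h_R(L,G)=\mathbf{Tr}(RLG^{-1}L^\top)\quad\text{on}\quad\Omega=\{(L,G):L\in\mathbb R^{p\times n},\ G\succ0\}.$$

The input energy $h_R$ is convex. It is not strongly convex, since $h_R(KG,G)$ is linear in $G$. Its curvature is described by the following identity, valid for any fixed $K$:

$$h_R(L-KG,\,G)=h_R(L,G)-2\langle RK,L\rangle+\langle K^\top RK,G\rangle.\tag{2}$$

Thus, up to a linear function, $h_R$ is a weighted squared distance from the gain $LG^{-1}$ to $K$.

## 3 Main result

**Static gains:** A *lift* is a convex function $F:\Omega\to\mathbb R\cup\{+\infty\}$ that is finite somewhere. Constraints are encoded by the value $+\infty$, and auxiliary variables are minimized out. The cost of a gain is

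$$\mathcal L(K)=\inf_{G\succ0}F(KG,G).$$

If this value is finite and attained at $G$, we call $G$ a *certificate* of $K$. This is the setting of [1, Assumption 4], with $G$ positive definite rather than merely invertible.

The cost need not be differentiable. A *subgradient* at $K$ is a matrix $g$ with
$\mathcal L(K')\ge\mathcal L(K)+\langle g,K'-K\rangle-o(\|K'-K\|_F)$. The *slope* is

$$|\nabla\mathcal L|(K)=\limsup_{K'\to K}\frac{\max\{\mathcal L(K)-\mathcal L(K'),0\}}{\|K'-K\|_F}.$$

It equals $\|\nabla\mathcal L(K)\|_F$ at points of differentiability, and is at most the norm of any subgradient.

**Assumption 1.** *$F$ attains its minimum at a point $(K^*G^*,G^*)$.*

**Assumption 2.** *$F-h_R$ is convex for some $R\succ0$.*

Assumption 2 is strong convexity relative to $h_R$, in the sense of [19]. Conditional entropy plays a similar role for Markov decision processes [20]. The next assumption is needed only for a bound with constants independent of $K$. It follows from either inequality in (1).

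**Assumption 3.** *There are $\alpha_0,\alpha_1\ge0$ such that $\|G^{-1}\|\le\alpha_0+\alpha_1\|K-K^*\|$ whenever $F(KG,G)<\infty$.*

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

1. *If $K$ has a certificate $G$ and a subgradient $g$, then*
$$\delta(K)\le\tfrac14\big\|R^{-1/2}\,g\,G^{-1}(G^*)^{1/2}\big\|_F^2.\tag{3}$$

2. *If Assumption 3 also holds, then every $K$ of finite cost satisfies*
$$|\nabla\mathcal L|(K)\ge\frac{\sqrt{\delta(K)}}{a+b\sqrt{\delta(K)}},\qquad a=\frac{\alpha_0}{2}\sqrt{\frac{\|G^*\|}{r}},\quad b=\frac{\alpha_1}{r}\sqrt{\|G^*\|\,\|(G^*)^{-1}\|}.\tag{4}$$

3. *If $G^*\succeq\lambda I\succ0$ and $K$ has a certificate $G\succeq\lambda I$, then for every $\beta>0$,*
$$\inf_{K'}\big\{\delta(K')+\beta\|K'-K\|_F^2\big\}\le(1-\theta)\,\delta(K),\qquad\theta=\frac{r\lambda^2}{\|G^*\|(r\lambda+\beta)}.\tag{5}$$

Inequality (4) gives the PL inequality on every sublevel set, and globally if $\alpha_1=0$.

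A strongly convex lift satisfies Assumption 2 once it is restricted to a compact convex subset of $\Omega$, because $h_I$ has bounded Hessian there. The converse fails. For example, take $n=p=1$, an integer $k\ge2$, and

$$F(L,G)=L^2/G+(G-1)^{2k}\quad\text{on } G\ge\tfrac12 .$$

Along $L=0$, this function violates both quadratic growth and the PL inequality. Yet (4) gives $|\nabla\mathcal L|^2\ge\delta$ for every $k$.

Call a lift *$R$-dominated* if (3) holds for all of its minimizers, gains, certificates and subgradients.

**Theorem 2.** *For a lower semicontinuous lift $F$ and $R\succ0$, the following are equivalent.*

1. *$F-h_R$ is convex.*
2. *Every lift $F+\psi$ with $\psi$ convex is $R$-dominated.*
3. *$F+\psi$ is $R$-dominated whenever $\psi$ is a linear function plus $\varepsilon(\|L\|_F^2+\|G\|_F^2)$ with $\varepsilon>0$.*

Theorem 2 is in the spirit of the link between tilt stability and uniform quadratic growth [21].

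**Dynamic controllers:** Now let $x(t+1)=Ax(t)+Bu(t)+w(t)$, where $w$ is white noise with covariance $\Sigma$. Write $\zeta=z^{-1}$ for the delay, and $\mathcal{RH}_\infty$ for the real rational matrices with no pole in $|\zeta|\le1$. The $\mathcal H_2$ and $\mathcal H_\infty$ norms are $\|\cdot\|_2$ and $\|\cdot\|_\infty$.

A controller $K\in\mathcal{RH}_\infty$ is *stabilizing* if $G=(I-\zeta(A+BK))^{-1}\in\mathcal{RH}_\infty$. With $L=KG$, its average cost is

$$\mathcal L(K)=\|Q^{1/2}G\Sigma^{1/2}\|_2^2+\|R^{1/2}L\Sigma^{1/2}\|_2^2 .$$

Up to one delay, $G$ and $L$ are the responses used in system level synthesis [22], and this is the problem of [1, App. D]. Let $D\mathcal L(K)[V]$ denote the directional derivative, and set

$$\|\nabla\mathcal L(K)\|_2=\sup\{D\mathcal L(K)[V]:V\in\mathcal{RH}_\infty,\ \|V\|_2\le1\}.$$

This is the Euclidean norm of the gradient with respect to the impulse response of $K$. Define the best PL constant

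$$\mu(M,\delta_0)=\inf\left\{\frac{\|\nabla\mathcal L(K)\|_2^2}{\delta(K)}:\ K\in\mathcal{RH}_\infty\text{ stabilizing},\ \|K\|_\infty\le M,\ 0<\delta(K)\le\delta_0\right\}.$$

**Theorem 3.** *Let $(A,B)$ be stabilizable, $B\ne0$, $Q,R,\Sigma\succ0$ and $\delta_0>0$. There are positive constants $c_1,c_2,M_0$, depending only on these data, such that*

$$\frac{c_1}{M^2\log M}\le\mu(M,\delta_0)\le\frac{c_2}{M^2\log M}\qquad\text{for all }M\ge M_0.$$

*The upper bound is achieved by finite impulse response (FIR) controllers with $\delta_0/4\le\delta(K)\le\delta_0$.*

Without a bound on $\|K\|_\infty$, even weak gradient dominance therefore fails on every sublevel set above the optimum. It also follows that the PL constant for FIR state feedback of fixed memory, on such a sublevel set, tends to zero as the memory grows.

## 4 Control problems covered by the main theorem

Let $Q,R,\Sigma\succ0$. Let $\psi$ be a function of $W=\begin{bmatrix}G&L^\top\\L&Z\end{bmatrix}\succeq0$ with values in $\mathbb R\cup\{+\infty\}$. Assume that it is convex, lower semicontinuous, bounded below, and nondecreasing in $Z$. Write $W(L,G)$ for the matrix with $Z=LG^{-1}L^\top$. In either time domain, define

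$$F(L,G)=\mathbf{Tr}(QG)+h_R(L,G)+\psi(W(L,G))\ \text{ if (1) holds},\qquad F=+\infty\ \text{ otherwise}.\tag{6}$$

**Proposition 1.** *If (6) is finite somewhere, its sublevel sets are compact and every gain of finite cost has a certificate. Assumptions 1–3 hold with*

$$(\alpha_0,\alpha_1)=\tfrac2\sigma\big(\|A+BK^*\|,\|B\|\big)\ \text{ in continuous time},\qquad(\alpha_0,\alpha_1)=\big(\tfrac1\sigma,0\big)\ \text{ in discrete time}.$$

In discrete time, every such problem thus satisfies the global inequality

$$|\nabla\mathcal L|(K)^2\ge\frac{4r\sigma^2}{\|G^*\|}\,\delta(K).$$

This has the same form as the bound for unconstrained LQR [2]. The function $\psi$ affects the constant only through $G^*$, and no constraint qualification is needed.

In continuous time, (4) extends the saturated inequality of [15] from LQR to all problems (6). Neither $a$ nor $b$ can be lowered in general. To see this, take $\dot x=u$, $Q=R=\Sigma=1$ and $K=-k$. Then

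$$\delta=\frac{(k-1)^2}{2k},\qquad|\nabla\mathcal L|=\frac{|k^2-1|}{2k^2},\qquad a=\frac1{\sqrt2},\qquad b=2.$$

The ratio of the two sides of (4) tends to one both as $k\to1$ and as $k\to\infty$.

### 4.1 LQR with budgets and convex penalties

Suppose $\psi$ is nondecreasing in the whole matrix $W$. Inequality (1) forces $K$ to be stabilizing and $G\succeq G_K$, where $G_K$ solves (1) with equality. Since $W(KG,G)$ is nondecreasing in $G$, the matrix $G_K$ is a certificate. Hence

$$\mathcal L(K)=J(K)+\psi(W_K),$$

where $J$ is the LQR cost and $W_K$ is the joint Gramian of state and input.

This includes the input energy budget and the logarithmic barrier of [1, Sec. 4.1], for which that paper gives the weak inequality. It also includes matrix bounds $W_K\preceq\bar W$. For a maximum of finitely many LQR costs with positive definite weights, take $Q$ and $R$ below all the given weights.

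In continuous time the Lyapunov equation is affine in $(L,G)$, so a PL bound on sublevel sets for these examples could also be drawn from the strong convexity result in [3]. That argument relies on the equation, which is not available in the next class.

### 4.2 Robust and multiobjective design with a common certificate

Let $\psi$ be the indicator of any family of nonstrict LMIs in $(L,G)$. These may impose (1) at each vertex of a polytope of plants, or require an $L_2$ gain bound or dissipativity [4, 23]. Then $\mathcal L(K)$ is the best quadratic cost bound that a single Lyapunov matrix can certify together with all the specifications.

This cost is the value of a semidefinite program, and it may be nonsmooth. If the problem is feasible, (4) holds at every feasible gain, including those on the boundary.

One instance is the constraint

$$A_KG+GA_K^\top+\gamma^{-2}(GQ_\infty G+L^\top R_\infty L)+\Sigma\preceq0,\qquad Q_\infty,R_\infty\succeq0,$$

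which is the convex formulation of the mixed $\mathcal H_2/\mathcal H_\infty$ problem studied in [7].

### 4.3 Linear convergence of first order methods

Suppose $\mathcal L=\varphi\circ c$ on a set $\mathcal C$, and $\mathcal L=+\infty$ elsewhere. Here $\varphi$ is Lipschitz, $c$ is $C^2$ on an open set $\mathcal O$, and $\mathcal C\subseteq\mathcal O$ is relatively closed. Consider

$$K_{j+1}\in\operatorname*{argmin}_{K\in\mathcal C}\ \varphi\big(c(K_j)+Dc(K_j)[K-K_j]\big)+\tfrac\beta2\|K-K_j\|_F^2.\tag{7}$$

For LQR with budgets, (7) is projected gradient descent. The projection is onto a possibly nonconvex set, and we do not bound the cost of computing it. For a maximum of LQR costs, (7) is the prox-linear method, whose steps are convex problems.

**Corollary 1.** *Suppose such a cost comes from (6), and $K_0$ has finite cost. Let $\lambda>0$ be the least eigenvalue of $G$ over $\{F\le\mathcal L(K_0)\}$. For all sufficiently large $\beta$, iteration (7) is well defined and $\delta(K_j)\le(1-\theta)^j\delta(K_0)$, with $\theta$ as in (5).*

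## 5 Proof sketch

For Theorem 1 we follow [1] and move along the segment from $(L,G)$ to the minimizer. The gain starts with velocity $(K^*-K)G^*G^{-1}$. By (2), the cost falls at rate at least $\delta(K)$ plus a quadratic form in $K^*-K$. Since the velocity is linear in $K^*-K$, completing the square gives (3). No bound on $G-G^*$ is needed, which is why strong convexity can be dropped.

For Theorem 2, we tilt $F$ so that a point with too little curvature becomes its minimizer. We then find nearby gains that violate (3).

For transfer functions, the segment argument pays for both $K$ and $G^{-1}$ in the velocity, which suggests the weaker order $M^{-4}$. We use a different direction and pay only once. A small gradient then forces a filtered version of the state to have a nearly flat spectrum. Bode's sensitivity integral fixes the mean logarithm of this spectrum, so a suboptimal controller must create a deep, narrow notch. Its logarithmic depth is at most of order $\log M$, so its width is at least of order $1/\log M$. Building such a notch gives the matching example.

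Some cases remain outside these results. Pure $L_2$ gain or dissipativity objectives have no input energy term, and we do not claim the PL inequality for them. Theorem 3 does not treat unstable controllers or output feedback.

## A Proof of the main theorem

**Lemma 1.** *Let $R\succeq0$ and let $F-h_R$ be convex. Suppose $F$ is finite at $\xi=(KG,G)$ and $\xi'=(K'G',G')$. For $t\in[0,1]$, put*

$$N=(K'-K)G',\qquad D=\|R^{1/2}(K'-K)(G')^{1/2}\|_F^2,\qquad G_t=(1-t)G+tG',\qquad K_t=K+tNG_t^{-1}.$$

*Then*

$$\mathcal L(K_t)\le(1-t)F(\xi)+tF(\xi')-tD+t^2h_R(N,G_t).\tag{8}$$

*If $G$ is a certificate of $K$ and $g$ is a subgradient at $K$, then*

$$F(\xi')\ge\mathcal L(K)+\langle gG^{-1},N\rangle+D.\tag{9}$$

*Proof.* Write $\xi_t=(1-t)\xi+t\xi'=(L_t,G_t)$. Then $L_t-KG_t=tN$, so $L_t=K_tG_t$ and $\mathcal L(K_t)\le F(\xi_t)$.

By (2), the function $(\tilde L,\tilde G)\mapsto F(\tilde L,\tilde G)-h_R(\tilde L-K\tilde G,\tilde G)$ is convex. Its values at $\xi$, $\xi'$ and $\xi_t$ are $F(\xi)$, $F(\xi')-D$ and $F(\xi_t)-t^2h_R(N,G_t)$. This proves (8).

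For (9), we have $F(\xi)=\mathcal L(K)$ and $\mathcal L(K_t)\ge\mathcal L(K)+t\langle g,NG^{-1}\rangle-o(t)$. Substitute these in (8), divide by $t$, and let $t\downarrow0$. ∎

With $R=0$, (9) yields the weak inequality of [1].

*Proof of Theorem 1.* Take $\xi'=(K^*G^*,G^*)$ in the lemma, and write $\delta=\delta(K)$.

*Part 1.* Let $X=R^{1/2}(K-K^*)(G^*)^{1/2}$ and $E=R^{-1/2}gG^{-1}(G^*)^{1/2}$. By (9),

$$\delta\le\langle E,X\rangle-\|X\|_F^2\le\tfrac14\|E\|_F^2.$$

*Part 2.* We may assume $\delta>0$, so that $N\ne0$. For each $t$, choose $G$ with $F(KG,G)\le\mathcal L(K)+t^2$. Let $\nu=\alpha_0+\alpha_1\|K-K^*\|$. Assumption 3 gives $G,G^*\succeq I/\nu$, and hence $G_t\succeq I/\nu$. By (8),

$$0<\|K_t-K\|_F\le t\nu\|N\|_F,\qquad\mathcal L(K)-\mathcal L(K_t)\ge t(\delta+D)-O(t^2).$$

Thus $|\nabla\mathcal L|(K)\ge(\delta+D)/(\nu\|N\|_F)$.

Put $d=\|(K-K^*)(G^*)^{1/2}\|_F$. Then $D\ge rd^2$, $\|N\|_F\le d\|G^*\|^{1/2}$ and $\|K-K^*\|\le d\|(G^*)^{-1}\|^{1/2}$. Therefore

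$$\frac{\nu\|N\|_F}{\delta+D}\le\frac{2a\sqrt r\,d+b\,rd^2}{\delta+rd^2}\le\frac a{\sqrt\delta}+b,$$

which is (4).

*Part 3.* Since $G_t\succeq\lambda I$,

$$h_R(N,G_t)\le\frac{\|G^*\|D}{\lambda},\qquad\|K_t-K\|_F^2\le\frac{t^2\|G^*\|D}{r\lambda^2}.$$

Now (8) gives

$$\delta(K_t)+\beta\|K_t-K\|_F^2\le(1-t)\delta-tD+t^2D/\theta.$$

Take $t=\theta$, which is less than one because $\lambda\le\|G^*\|$. ∎

## B Proofs for Sec. 4

*Proof of Proposition 1.* Let $\xi_t=(1-t)\xi+t\xi'$. The matrices $W(\xi_t)$ and $(1-t)W(\xi)+tW(\xi')$ differ only in the $Z$ block. The second matrix is positive semidefinite, so by the Schur complement its $Z$ block is the larger one. Monotonicity in $Z$ and convexity of $\psi$ then show that $\psi\circ W$ is convex. Since (1) defines a convex set, Assumption 2 holds.

In discrete time, (1) gives $G\succeq\sigma I$. In continuous time, test (1) on a unit eigenvector for $\lambda_{\min}(G)$. This gives $\sigma\le2\lambda_{\min}(G)\|A_K\|$, that is, $\|G^{-1}\|\le2\|A_K\|/\sigma$.

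On a sublevel set of $F$, both $\mathbf{Tr}(QG)$ and $h_R(KG,G)\ge r\|K\|^2/\|G^{-1}\|$ are bounded. As $\|G^{-1}\|$ grows at most linearly in $\|K\|$, the matrices $K$, $G$ and $G^{-1}$ are all bounded. By lower semicontinuity, the sublevel set is a compact subset of $\Omega$. Hence a minimizer and certificates exist. The bounds on $\|G^{-1}\|$ and the triangle inequality give the stated $\alpha_0,\alpha_1$. ∎

*Proof of Corollary 1.* We compare a step with a proximal step, as in [10, 11]. The set $\{\mathcal L\le\mathcal L(K_0)\}$ is compact, being the image of $\{F\le\mathcal L(K_0)\}$. Choose $\rho>0$ so that its closed $\rho$-neighborhood lies in $\mathcal O$. Let $b_1,b_2$ bound the first two derivatives of $c$ there, and let $\ell$ be the Lipschitz constant of $\varphi$. Take

$$\beta>\max\{\ell b_2,\ 2\ell b_1/\rho,\ \delta(K_0)/\rho^2\}.$$

Suppose $\mathcal L(K_j)\le\mathcal L(K_0)$, and let $m$ be the objective in (7). Outside the ball of radius $\rho$ about $K_j$, both $m$ and $\mathcal L+\beta\|\cdot-K_j\|_F^2$ exceed $\mathcal L(K_j)$. The intersection of this ball with $\mathcal C$ is compact, so $K_{j+1}$ exists. On that intersection, Taylor's theorem gives

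$$\mathcal L\le m\le\mathcal L+\beta\|\cdot-K_j\|_F^2.$$

Hence $\mathcal L(K_{j+1})\le\inf_K\{\mathcal L(K)+\beta\|K-K_j\|_F^2\}$. Apply (5) and use induction. ∎

## C Proof of Theorem 2

Statement 1 implies statement 2 by Theorem 1, and statement 2 implies statement 3. We assume that statement 1 fails and refute statement 3.

**A point with too little curvature.** The function $F-h_R$ is already nonconvex on the relative interior of the domain of $F$. Indeed, a lower semicontinuous convex function is continuous along segments in its domain, so convexity of $F-h_R$ would extend from the relative interior to the whole domain.

Choose a segment in the relative interior on which $F-h_R$ is nonconvex. Let $\phi$ and $\chi$ be the restrictions of $F$ and $h_R$ to it. The right derivative $\phi'_+$ is nondecreasing. It is therefore differentiable almost everywhere, and its increments are at least the integrals of its derivative $\phi''$. If $\phi''\ge\chi''$ almost everywhere, then $\phi-\chi$ would be convex.

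So there is a point $\xi_0=(K_0G_0,G_0)$ inside the segment at which $\phi''$ exists and is less than $\chi''$. Let $d=(d_L,d_G)$ be the direction of the segment. Let $y$ be a subgradient of the convex function $F$ at $\xi_0$, which exists in the relative interior. Using (2) to compute $\chi''$, we obtain

$$F(\xi_0+td)=F(\xi_0)+t\langle y,d\rangle+mt^2+o(t^2),\qquad0\le m<m_0:=h_R(d_L-K_0d_G,\,G_0).$$

Choose $\varepsilon>0$ with $m+\varepsilon\|d\|_F^2<m_0$, and set

$$\tilde F(\xi)=F(\xi)-F(\xi_0)-\langle y,\xi-\xi_0\rangle+\varepsilon\|\xi-\xi_0\|_F^2\ \ge\ \varepsilon\|\xi-\xi_0\|_F^2 .$$

Up to a constant, this lift has the form in statement 3. Its minimum is zero, attained at $\xi_0$. Let $\tilde{\mathcal L}$ be its cost.

Put $q(K)=\|R^{1/2}(K-K_0)G_0^{1/2}\|_F^2$ and

$$\kappa=\liminf_{(KG,G)\to\xi_0,\ K\ne K_0}\frac{\tilde F(KG,G)}{q(K)}.$$

The gain is a locally Lipschitz function of $\xi$, so $\kappa>0$. Along $\xi_0+td$ we have $q=m_0t^2+o(t^2)$, so $\kappa<1$. Fix $\kappa'$ with $\kappa<\kappa'<\sqrt\kappa$.

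**Gains that violate (3).** For large $j$, minimize

$$\tilde F(KG,G)-\kappa'q(K)+jq(K)^2$$

over $\Omega$. The infimum is negative because $\kappa'>\kappa$. Any point $\xi$ with negative value satisfies

$$0<jq(K)<\kappa',\qquad\varepsilon\|\xi-\xi_0\|_F^2\le\kappa'^2/(4j).$$

Thus a minimizer $\xi_j=(K_jG_j,G_j)$ exists, and $\xi_j\to\xi_0$.

The added terms depend only on $K$. Hence $G_j$ is a certificate of $K_j$ for $\tilde F$, and $K_j$ minimizes $\tilde{\mathcal L}-\kappa'q+jq^2$. It follows that $\tilde{\mathcal L}$ has at $K_j$ the subgradient

$$g_j=2\tau_jR(K_j-K_0)G_0,\qquad\tau_j=\kappa'-2jq(K_j)\in[-\kappa',\kappa'].$$

If $\tilde F$ were $R$-dominated, (3) would give

$$\tilde F(\xi_j)\le\kappa'^2\big\|R^{1/2}(K_j-K_0)G_0G_j^{-1}G_0^{1/2}\big\|_F^2=(\kappa'^2+o(1))\,q(K_j).$$

Then $\kappa\le\kappa'^2<\kappa$, a contradiction. ∎

## D Infinite horizon synthesis: proof of Theorem 3

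We write $\oint$ for the mean over $|\zeta|=1$ and $X^{\mathsf H}$ for the conjugate transpose. We also use $\|X\|_2^2=\oint\|X\|_F^2$ for functions on the circle. The letter $C$ denotes positive constants depending only on $A,B,Q,R,\Sigma,\delta_0$.

### D.1 The cost and its derivative

Let $P$ be the stabilizing solution of the discrete Riccati equation. Put $S=R+B^\top PB$ and $K^*=-S^{-1}B^\top PA$. The standard completion of squares reads

$$x^\top Qx+u^\top Ru+(Ax+Bu)^\top P(Ax+Bu)-x^\top Px=(u-K^*x)^\top S(u-K^*x).$$

Take stationary expectations, and use that $w(t)$ is uncorrelated with $x(t)$ and $u(t)$. We find that the optimal cost is $\mathbf{Tr}(P\Sigma)$ and that

$$\delta(K)=\|S^{1/2}U\Sigma^{1/2}\|_2^2,\qquad U=(K-K^*)G.\tag{10}$$

Let $T=I-\zeta(A+BK^*)$, whose inverse is in $\mathcal{RH}_\infty$. Put $\Delta=(K-K^*)T^{-1}$ and $Y=TG$. From $G^{-1}=T-\zeta B(K-K^*)$ we get

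$$U=\Delta Y,\qquad Y^{-1}=I-\zeta B\Delta,\qquad Y=I+\zeta BU,\qquad(I+\zeta UB)^{-1}=I-\zeta\Delta B.\tag{11}$$

In the direction $V$, the derivative of $G$ is $\zeta GBVG$. The derivative of $U$ is therefore $(I+\zeta UB)VG$, and

$$D\mathcal L(K)[V]=2\operatorname{Re}\oint\mathbf{Tr}\big(U^{\mathsf H}S(I+\zeta UB)VG\Sigma\big).\tag{12}$$

### D.2 Lower bound on $\mu$

Let $M\ge2$, $\|K\|_\infty\le M$ and $\delta(K)\le\delta_0$. The $\mathcal H_\infty$ norms of $\Delta$, $Y^{-1}$ and $G^{-1}$ are at most $CM$. Write $\eta=\|\nabla\mathcal L(K)\|_2$.

**Step 1: a small gradient gives a nearly flat spectrum.** Let $H\in\mathcal{RH}_\infty$ be the part of the Fourier series of $U\Sigma Y^{\mathsf H}$ with nonnegative powers of $\zeta$. Choose

$$V=(I-\zeta\Delta B)S^{-1}HT.$$

By (11) and (12),

$$D\mathcal L(K)[V]=2\operatorname{Re}\oint\mathbf{Tr}(U^{\mathsf H}HY\Sigma)=2\|H\|_2^2.$$

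Since $\|V\|_2\le CM\|H\|_2$, we obtain $\|H\|_2\le CM\eta$.

Consider the Hermitian function

$$\Phi=Y\Sigma Y^{\mathsf H}=\Sigma Y^{\mathsf H}+\zeta BU\Sigma Y^{\mathsf H}.$$

Its part with strictly positive powers of $\zeta$ is $\zeta BH$. Its mean is $\bar\Phi=\Sigma+\Theta$, where $\Theta=\oint BU\Sigma U^{\mathsf H}B^\top\succeq0$. By Parseval's identity,

$$\|\Phi-\bar\Phi\|_2^2=2\|BH\|_2^2\le CM^2\eta^2.\tag{13}$$

**Step 2: the sensitivity integral.** The function $\det Y$ has no zero or pole in the closed unit disc, and $\det Y(0)=1$. Jensen's formula gives $\oint\log|\det Y|=0$, which is Bode's integral. Hence $\oint\log\det\Phi=\log\det\Sigma$.

Put $X=\bar\Phi^{-1/2}\Phi\bar\Phi^{-1/2}$. Since $\oint X=I$,

$$\log\det(I+\Sigma^{-1}\Theta)=-\oint\log\det X=\oint\mathbf{Tr}(X-I-\log X).\tag{14}$$

By (10) and $\delta(K)\le\delta_0$, we have $\sigma\|BU\|_2^2\le\mathbf{Tr}\,\Theta\le C$. The left side of (14) is thus at least

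$$\log\big(1+\mathbf{Tr}(\Sigma^{-1}\Theta)\big)\ge\|BU\|_2^2/C.$$

For the right side, $\|X^{-1}\|\le\|\bar\Phi\|\,\|Y^{-1}\|_\infty^2/\sigma\le CM^2$ on the circle. Let $s$ be an eigenvalue of $X$.

- If $s\ge\frac12$, then $\log s\ge1-1/s$ gives $s-1-\log s\le2(s-1)^2$.
- If $s<\frac12$, then $s-1-\log s\le\log(1/s)\le4(s-1)^2\log(CM^2)$.

The right side of (14) is therefore at most $C\log M\,\|X-I\|_2^2$. Using $\bar\Phi\succeq\sigma I$ and (13), we conclude that

$$\|BU\|_2^2\le C\eta^2M^2\log M.$$

**Step 3: inputs in the kernel of $B$.** Let $\Pi$ be the $S$-orthogonal projector onto $\ker B$. Choose $V=\Pi(K-K^*)=\Pi UG^{-1}$. Since $B\Pi=0$ and $S\Pi=\Pi^\top S\Pi$, formula (12) gives

$$D\mathcal L(K)[V]=2\|S^{1/2}\Pi U\Sigma^{1/2}\|_2^2.$$

Also $\|V\|_2\le CM\|\Pi U\|_2$, so $\|\Pi U\|_2\le CM\eta$. Finally, $\ker B\cap\ker\Pi=\{0\}$, and hence

$$\delta(K)\le C\big(\|BU\|_2^2+\|\Pi U\|_2^2\big)\le C\eta^2M^2\log M.$$

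This proves the lower bound.

### D.3 Upper bound on $\mu$

**Step 1: reduction to one scalar channel.** Since $B\ne0$, there are $\lambda>0$ and a real vector $v$ with

$$B^\top\Sigma^{-1}Bv=\lambda Sv,\qquad v^\top Sv=1.$$

Put $f=Bv$ and $c=\Sigma^{-1}f/\lambda$. Then $c^\top f=1$, $B^\top c=Sv$ and $\Sigma c=f/\lambda$.

Call a real polynomial $\pi$ *admissible* if $\pi(0)=1$ and $\pi$ has no zero in the closed unit disc. For such a polynomial, let $s=1/\pi$ and define the FIR controller

$$K=K^*+\frac{1-\pi}{\zeta}\,vc^\top T .$$

By (11), $Y^{-1}=I-(1-\pi)fc^\top$. Since $fc^\top$ is a projector,

$$Y=I+(s-1)fc^\top,\qquad U=\zeta^{-1}(s-1)vc^\top.$$

In particular, $K$ is stabilizing. As $s(0)=1$, (10) gives

$$\delta(K)=\|s-1\|_2^2/\lambda=(\|s\|_2^2-1)/\lambda.\tag{15}$$

We also have $v^\top S(I+\zeta UB)=s\,v^\top S$ and $Y\Sigma c=sf/\lambda$. With $\omega=v^\top SVT^{-1}f$, formula (12) becomes

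$$D\mathcal L(K)[V]=\frac2\lambda\operatorname{Re}\oint\zeta(\bar s-1)s^2\omega .$$

The functions $\zeta s^2\omega$ and $\zeta s\omega$ are analytic on the closed disc and vanish at zero, so their means are zero. For any constant $k$, we may therefore replace the integrand by $\zeta(|s|^2-k)s\omega$. Since $\|\omega\|_2\le C\|V\|_2$,

$$\|\nabla\mathcal L(K)\|_2\le C\,\big\|(|s|^2-k)s\big\|_2.\tag{16}$$

**Step 2: building the notch.** Define $\tau>0$ by $e^{2\tau}=1+\lambda\delta_0/2$. For $0<\varepsilon<1$, let

$$m=\frac{\tau}{\tau+\log(1/\varepsilon)}.$$

Let $\ell$ be the function on the circle that equals $\log\varepsilon$ on the arc of normalized length $m$ centered at $1$, and equals $\tau$ elsewhere. It is even and has mean zero.

The Fejér means of $\ell$ are cosine polynomials with no constant term. They take values in $[\log\varepsilon,\tau]$ and converge to $\ell$ almost everywhere. Each equals $\operatorname{Re}q$ for a real polynomial $q$ with $q(0)=0$. The Taylor polynomials of $e^{-q}$ converge uniformly on the closed disc, so those of high degree are admissible.

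A diagonal choice gives a sequence of admissible polynomials for which $\varepsilon/2\le|s|\le2e^\tau$ on the circle and $|s|\to e^\ell$ almost everywhere. By dominated convergence,

$$\|s\|_2^2\to(1-m)e^{2\tau}+m\varepsilon^2,\qquad\big\|(|s|^2-e^{2\tau})s\big\|_2^2\to m\varepsilon^2(e^{2\tau}-\varepsilon^2)^2.$$

Note that $m\to0$ as $\varepsilon\to0$. For every sufficiently small $\varepsilon$, (15) and (16) show that a late enough member of the sequence satisfies

$$\frac{\delta_0}{4}\le\delta(K)\le\delta_0,\qquad\|\nabla\mathcal L(K)\|_2^2\le\frac{C\varepsilon^2}{\log(1/\varepsilon)},\qquad\|K\|_\infty\le\frac{C_1}{\varepsilon},$$

where $C_1$ depends only on the data. Taking $\varepsilon=C_1/M$ proves the upper bound for all large $M$. ∎

## E Exact conditions for a convexifiable cost

Appendix E of [1] gives a sufficient second order condition for a cost to be convexifiable. Inequality (9), which generalizes the cost difference identity of [2], gives an exact condition.

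**Proposition 2.** *Let $\mathcal L_0$ be differentiable on a nonempty open set $\mathcal D$ of gains, and let $R\succeq0$. The following are equivalent.*

1. *There is a lift $F$, with $F-h_R$ convex, whose cost equals $\mathcal L_0$ on $\mathcal D$ and has a certificate at each point of $\mathcal D$.*
2. *There are matrices $G_K\succ0$ such that, for all $K,K'\in\mathcal D$,*
$$\mathcal L_0(K')\ge\mathcal L_0(K)+\big\langle\nabla\mathcal L_0(K)G_K^{-1},(K'-K)G_{K'}\big\rangle+\big\|R^{1/2}(K'-K)G_{K'}^{1/2}\big\|_F^2 .$$

*Proof.* Given statement 1, take $G_K$ to be a certificate and apply (9). Given statement 2, define

$$F(L,G)=\sup_{K\in\mathcal D}\Big\{\mathcal L_0(K)+\big\langle\nabla\mathcal L_0(K)G_K^{-1},L-KG\big\rangle+h_R(L-KG,G)\Big\}.$$

By (2), $F-h_R$ is a supremum of affine functions, so both it and $F$ are convex. Fix $K'\in\mathcal D$. The term $K=K'$ shows that $F(K'G,G)\ge\mathcal L_0(K')$ for every $G\succ0$. Statement 2 gives the reverse inequality at $G=G_{K'}$. Thus the cost of $K'$ is $\mathcal L_0(K')$, with certificate $G_{K'}$. ∎
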